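# THE LEAST DIMENSION OF THE CZEKANOWSKI–DICE EMBEDDING FOR CLIQUES LINKED BY ONE-WAY ARCS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – Dimension minimale du plongement de Czekanowski–Dice pour des cliques reliées par des arcs à sens unique.
*Ferré et Jouve plongent un graphe orienté, muni d'une boucle en chaque sommet, dans un espace euclidien au moyen de l'indice de Czekanowski–Dice. Leurs graphes sont formés de cliques disjointes reliées par des arcs non réciproques. Parmi tous les graphes de cette forme, nous montrons que la plus petite dimension d'un plongement isométrique à $n$ points distincts est $3\log_3 n+3\log_3\log n+O(1)$. Deux cliques suffisent pour l'atteindre. Le second terme disparaît si l'on supprime les dénominateurs de l'indice.*

MOTS CLÉS – Dissimilarité, Coordonnées principales, Rang d'un graphe orienté, Anti-concentration.

SUMMARY – *Ferré and Jouve embed a digraph with a loop at each vertex in a Euclidean space by means of the Czekanowski–Dice index. Their digraphs consist of disjoint cliques linked by unreciprocated arcs. Among all digraphs of this form, we prove that the least dimension of an isometric embedding with $n$ distinct points is $3\log_3 n+3\log_3\log n+O(1)$. Two cliques suffice to attain it. The second term disappears if the denominators of the index are removed.*

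KEYWORDS – Dissimilarity, Principal co-ordinates, Rank of a digraph, Anti-concentration.

## 1 INTRODUCTION

To find the sink sets of a network, Ferré and Jouve [4] compare the neighbourhoods of its vertices with the Czekanowski–Dice index, embed the resulting distance by Principal Co-ordinates Analysis, and cluster the points. They note that $n$ vertices may need fewer than $n-1$ axes. Their model digraph $G_{p,q}$ has $n=q(p+1)$ vertices, and their spectral computation shows that it needs exactly $p+2q-2$ axes, which can be of order $\sqrt n$. We ask how far this reduction can go for digraphs built in the same way.

All our digraphs are finite and, as in [4], have a loop at each vertex. A *clique* is a complete subdigraph, with both arcs between any two vertices. Two vertices are *twins* if they have the same out-neighbourhood and the same in-neighbourhood. Twins are exactly the vertices sent to the same point, so the number $\nu(G)$ of twin classes is the number of distinct points. We write $s(G)$ for the dimension of the embedding and $G[Y]$ for the subdigraph induced by $Y$. All constants, including those implied by $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

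We call $G$ a *linked-clique digraph* if its vertices are partitioned into cliques and two vertices of different cliques are never joined by two opposite arcs. The number of cliques, their sizes and the arcs between them are otherwise arbitrary. This class is closed under taking induced subdigraphs. It contains the $G_{p,q}$ and the perturbed digraphs of [4] obtained by reversing matching arcs. Let $N(s)$ be the maximum of $\nu(G)$ over linked-clique digraphs with $s(G)\le s$. Our main result is

$$N(s)=\Theta\left(\frac{3^{s/3}}{s}\right).$$

The factor $1/s$ comes from the normalisation of the index. Without its denominators, the corresponding maximum is $N_0(s)=\Theta(3^{s/3})$.

The closest earlier result is due to Kotlov and Lovász [10]: an undirected graph of rank $r$ whose vertices have distinct neighbourhoods has $O(2^{r/2})$ vertices, and this order is attained. Ghorbani, Mohammadian and Tayfeh-Rezaie [7] give an explicit constant. Applied to the complement, this bound gives $\nu=O(2^{s/2})$ for symmetric digraphs. Since $3^{1/3}>2^{1/2}$, it fails for linked cliques. For non-symmetric binary matrices of rank $r$, Kupavskii and Weltge [11] bound the product of the numbers of distinct rows and distinct columns by $(r+1)2^r$. The rank of unnormalised neighbourhood similarities is studied in [12] for role extraction. These results involve neither the exclusion of opposite arcs nor the normalisation by degrees, and we know of no earlier extremal result on the dimension of the embedding of [4].

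We proceed in three steps:

1. the dimension $s(G)$ is expressed through the rows, columns and degrees of the adjacency matrix;
2. digraphs with two cliques and few axes are constructed;
3. these examples are proved optimal, up to a constant factor in the number of points.

## 2 THE GRAPH EMBEDDING AND ITS DIMENSION

Let $M$ be the adjacency matrix of $G=(V,A)$. Its row $R_v$ and column $C_v$ are the indicator functions of the neighbourhoods $\Gamma^+(v)$ and $\Gamma^-(v)$, whose sizes are the degrees $\delta^+(v)$ and $\delta^-(v)$. The distance of [4] is

$$d^2(u,v)=\frac12\left(\frac{|\Gamma^+(u)\,\triangle\,\Gamma^+(v)|}{\delta^+(u)+\delta^+(v)}+\frac{|\Gamma^-(u)\,\triangle\,\Gamma^-(v)|}{\delta^-(u)+\delta^-(v)}\right).$$

It is Euclidean [4], [5], [8]. Let $S$ be the matrix with entries $1-d^2(u,v)$ and let $\Pi$ be the centering operator. Then $s(G)$ is the rank of the Torgerson matrix $W=\frac12\Pi S\Pi$.

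Let $U\subseteq\mathbb R^V$ be the space spanned by the rows and columns of $M$ together, and put $r(G)=\dim U$. Let $\widehat U\supseteq U$ be the space spanned by the functions

$$C_z\,\mathbf 1_{\{\delta^+=a\}}\quad\text{and}\quad R_z\,\mathbf 1_{\{\delta^-=a\}}\qquad(z\in V,\ a\ge1).\tag{1}$$

PROPOSITION 2.1 *For every digraph, $s(G)=\dim\widehat U-1$.*

We have

$$S_{uv}=\frac{\langle R_u,R_v\rangle}{\delta^+(u)+\delta^+(v)}+\frac{\langle C_u,C_v\rangle}{\delta^-(u)+\delta^-(v)}.$$

Hence, for $f\in\mathbb R^V$,

$$\langle f,Sf\rangle=\int_0^1\left(\Big\|\sum_u f(u)\,t^{\delta^+(u)}R_u\Big\|^2+\Big\|\sum_u f(u)\,t^{\delta^-(u)}C_u\Big\|^2\right)\frac{dt}{t}.$$

So $S$ is positive semidefinite, and $Sf=0$ if and only if both vector polynomials vanish identically. Since $R_u(z)=C_z(u)$, this means that $f$ is orthogonal to all the functions (1). Thus $\ker S=\widehat U^\perp$.

Summing (1) over $z$ shows that $\widehat U$ contains each $\mathbf 1_{\{\delta^\pm=a\}}$, and therefore contains $\mathbf 1$. It follows that $\ker W=\ker S\oplus\mathbb R\mathbf 1$. ∎

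Consequence 2.2 *We have $r(G)\le s(G)+1$, and each of $\delta^+$ and $\delta^-$ takes at most $s(G)+1$ values. A linked-clique digraph has at most $r(G)^2$ cliques in its partition.*

The first statements follow from the preceding proof. The last is the fooling-set argument of [1]. Choose one vertex in each clique. The entrywise product of the resulting submatrix with its transpose is the identity, and the rank of an entrywise product is at most the product of the ranks. ∎

Without the denominators, $d$ is proportional to the Euclidean distance between the points $(R_v,C_v)$. We denote their affine dimension by $s_0(G)$, and define $N_0$ from $s_0$ as $N$ is defined from $s$. The linear span of these points has dimension $r(G)$, so

$$r(G)-1\le s_0(G)\le r(G).\tag{2}$$

## 3 ILLUSTRATIVE EXAMPLES OF DIGRAPHS WITH FEW PRINCIPAL AXES

### 3.1 The digraphs $G_{p,q}$

In $G_{p,q}$, each of $p$ cliques of size $q$ sends a perfect matching to a sink clique of size $q$. On the $p$ outer cliques, the functions (1) span the indicators of these cliques and of the $q$ sets of vertices matched to a common sink vertex. This gives dimension $p+q-1$. On the sink they span all $q$ dimensions.

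Proposition 2.1 thus recovers the value $s=p+2q-2$ of [4]. In particular $\nu\le(s+3)^2/8$ throughout this family.

### 3.2 A clique of ternary words

For vertices $v,z$ in different cliques, the pair $(M_{vz},M_{zv})$ belongs to

$$\Omega=\{(0,0),(1,0),(0,1)\}.$$

Let $X$ be a nonempty set of words of $\Omega^m$, and write $(x_i(v),y_i(v))$ for the $i^{th}$ letter of $v$. The digraph $H(X)$ has two cliques, $X$ and $B=\{b_1,\dots,b_m\}$. It has the arc $(v,b_i)$ when $x_i(v)=1$ and the arc $(b_i,v)$ when $y_i(v)=1$. It is a linked-clique digraph in which no two words are twins.

Extend $x_i$ and $y_i$ by zero on $B$. Let $U^*$ be the space spanned by the $x_i$, the $y_i$, $\mathbf 1_X$ and all functions supported on $B$. It contains every row and column, so $r(H(X))\le3m+1$. Taking $X=\Omega^m$ and using (2), we obtain

$$N_0(3m+1)\ge3^m.\tag{3}$$

For the distance $d$, the functions (1) are split along the degrees, so we make the degrees equal. Let $m=3a$, and call a word *balanced* if it contains each letter $a$ times.

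PROPOSITION 3.1 *If all the words of $X$ are balanced, then $s(H(X))\le9a-2$.*

Both degrees of every word equal $|X|+a$. A function (1) is therefore, on $X$, either zero or the restriction of a row or column. Hence $\widehat U\subseteq U^*$. The relations $\sum_ix_i=\sum_iy_i=a\mathbf 1_X$ give $\dim U^*\le3m-1$, and Proposition 2.1 applies. ∎

By Stirling's formula, it follows that

$$N(9a-2)\ge\frac{(3a)!}{(a!)^3}=\Theta\left(\frac{3^{3a}}{a}\right).\tag{4}$$

For example, $34$ axes accommodate $34\,650$ balanced words, whereas a digraph $G_{p,q}$ with at most $34$ axes has at most $171$ vertices.

Remark 3.1 *Adding one vertex that receives an arc from every other vertex enlarges $U^*$ by one dimension and keeps the degrees equal on $X$. The examples can therefore be given a sink set at the cost of one more axis in the bound.*

### 3.3 What has to be proved

In these examples, each letter multiplies the number of points by three and costs three dimensions. Equalising the two degrees then costs a factor of order $m$.

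Two things might do better. Auxiliary vertices might cancel the variations of the degrees. Also, many large cliques might share the same axes, and Consequence 2.2 leaves room for about $s^2$ of them. Section 4.2 excludes the first possibility, and Sections 4.3 to 4.5 exclude the second.

## 4 THEORETICAL RESULTS FOR LINKED-CLIQUE DIGRAPHS

From now on, $G$ is a linked-clique digraph. For $T\subseteq V$, let $U_T$ be the space of functions of $U$ that vanish outside $T$.

The six differences between distinct points of $\Omega$ are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. They are distinct, and $\Omega$ has no centre of symmetry. This gives two facts:

- (Ω1) if $\lambda\ne0$ and $t+\lambda\Omega\subseteq\Omega$, then $\lambda=1$;
- (Ω2) if $t\ne0$, then $t+\Omega$ and $\Omega$ have at most one common point.

### 4.1 Linear equations on ternary words

Let $E$ be a linear map defined on $(\mathbb R^2)^k$. Its *rank on* $I\subseteq[k]=\{1,\dots,k\}$ is the rank of its restriction to the vectors whose letters outside $I$ are zero.

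The next lemma adapts known inequalities to $\Omega$. Part (a) is Odlyzko's argument [13]. Part (b) is a form of Halász's inequality [9], proved through Hölder's inequality as in [3]. Part (c) is a planar version of the Erdős–Littlewood–Offord inequality [2].

LEMMA 4.1 *There is a constant $\kappa_0\ge1$ such that, for $\xi$ uniform on $\Omega^k$ and for every $t$:*

*(a) $\Pr(E\xi=t)\le(2/3)^{\operatorname{rank}E}$;*

*(b) if $E$ has rank at least $h$ on each of $m\ge1$ disjoint sets, then $\Pr(E\xi=t)\le(\kappa_0/m)^{h/2}$;*

*(c) if $m\ge1$ of the reals $\lambda_i$ are nonzero, then $\Pr(\sum_i\lambda_i\xi_i=t)\le\kappa_0/m$.*

Let $\eta_1,\dots,\eta_k$ be independent random vectors of $\mathbb R^2$. Suppose that each falls on any given line with probability at most $\alpha$, and on any given point with probability at most $\alpha^2$. Then

$$\Pr(E\eta=t)\le\alpha^{\operatorname{rank}E}.\tag{5}$$

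Indeed, let $j$ be the rank of $E$ on $\{1\}$. Modulo the image of the first letter, the equation involves only $\eta_2,\dots,\eta_k$ and has rank $\operatorname{rank}E-j$. Once these vectors are fixed, the full equation confines $\eta_1$ to an affine subspace of codimension $j$. Induction on $k$ gives (5), and (a) is the case $\alpha=2/3$.

For (b), assume $m\ge2$ and keep $2a$ of the sets, where $a=\lfloor m/2\rfloor\ge m/3$. Let $\varphi_j$ be the characteristic function of the contribution of the $j^{th}$ set to $E\xi$. Let $\mathcal M$ denote the limit of averages over growing cubes centred at $0$. Fourier inversion for finitely supported laws and Hölder's inequality give

$$\Pr(E\xi=t)\le\prod_{j=1}^{2a}\mathcal M\left(|\varphi_j|^{2a}\right)^{1/(2a)}.$$

Moreover $\mathcal M(|\varphi_j|^{2a})=\Pr(E\eta=0)$, where $\eta$ vanishes outside the $j^{th}$ set and has independent letters on it. Each of these letters is the difference of two independent sums of $a$ uniform points of $\Omega$.

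Such a sum has a trinomial law, so it falls on a given point with probability $O(1/a)$. For a given line, choose two points of $\Omega$ whose difference is not parallel to it, and condition on the draws equal to the third point. The remaining $Z$ draws are fair coin tosses, and the line prescribes their number of heads. Since $Z$ is binomial with parameters $a$ and $2/3$, the probability of the line is at most $\mathbb E(Z+1)^{-1/2}\le\sqrt{3/(2a)}$.

The same bounds hold for the difference of two independent sums. So (5) applies with $\alpha=\min(1,O(a^{-1/2}))$, which proves (b). Part (c) is (b) with $h=2$ and sets of one letter. ∎

### 4.2 The vertices of one clique

Call *family* a nonempty set $F$ of vertices lying in one clique $Q$, no two of which are twins in $G$. We attach to it:

- the space $L(F)\subseteq U$ spanned by all $R_u-R_v$ and $C_u-C_v$ with $u,v\in F$, and its dimension $k=k(F)$;
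- the affine dimension $\ell=\ell(F)$ of the points $(R_v,C_v)$, $v\in F$;
- the *defect* $D=2k-\ell\ge0$ and the *density* $\theta=|F|/3^k$.

The functions of $L(F)$ vanish on $Q$. We can therefore choose vertices $b_1,\dots,b_k\notin Q$ and a basis $w_1,\dots,w_k$ of $L(F)$ such that $w_i(b_j)$ is $1$ if $i=j$ and $0$ otherwise. The *word* of $v\in F$ is $c(v)\in\Omega^k$, with letters $c_i(v)=(M_{vb_i},M_{b_iv})$.

Expanding differences of rows and of columns in this basis, we find for each $z\in V$ a vector $t_z\in\mathbb R^2$ such that

$$(M_{vz},M_{zv})=t_z+\sum_{i=1}^kw_i(z)\,c_i(v)\qquad(v\in F).\tag{6}$$

Hence $c$ is injective, and $c(F)$ spans an affine subspace of codimension $D$ in $(\mathbb R^2)^k$. If some $w_i(z)$ is nonzero, then $z\notin Q$ and both sides of (6) belong to $\Omega$.

LEMMA 4.2 *Let $V$ be the disjoint union of $Y$ and $T$, and let $F\subseteq Y$ be a family whose vertices are twins in $G[Y]$. Then $L(F)\subseteq U_T$ and*

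$$k(F)+\ell(F)\le\dim U_T+\ell(F)\le r(G)-r(G[Y]).$$

The inclusion is the definition of twins in $G[Y]$. The restrictions to $Y$ of the functions of $U$ form a space of dimension $r(G)-\dim U_T$. On this space, consider restriction to $F$ modulo constants. This map has rank $\ell(F)$, because the coordinates of $(R_v,C_v)$ are the values at $v$ of the columns and rows. Its kernel contains the rows and columns of $G[Y]$, which are constant on $F$. ∎

Taking $Y=Q$ gives $k+\ell\le r(G)-1$ for every family. We call a family *$\rho$-large* if $r(G)\le\rho$ and $|F|\ge3^{\rho/3}/\rho^5$.

LEMMA 4.3 *Put $\gamma=2/3^{2/3}<1$. Every family satisfies $\theta\le(2/3)^D$, that is,*

$$|F|\le3^{(k+\ell)/3}\gamma^D.$$

*If $F$ is $\rho$-large, then $k=\rho/3+O(\log\rho)$, $\ell=2\rho/3+O(\log\rho)$ and $\log(1/\theta)=O(\log\rho)$.*

The bound is Lemma 4.1(a), together with $k-D/3=(k+\ell)/3$. For a $\rho$-large family it gives $3^{(\rho-k-\ell)/3}\gamma^{-D}\le\rho^5$. Both $\rho-k-\ell$ and $D$ are nonnegative, so both are $O(\log\rho)$. The three estimates follow. ∎

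We now use the degrees. A family is *regular* if $\delta^+$ and $\delta^-$ are both constant on it. The next lemma says that cancelling the variations of the degrees costs as much density as prescribing them.

LEMMA 4.4 *Let $F$ be regular and let $J\subseteq[k]$ be nonempty. Fix the letters of $\xi$ outside $J$ and choose the others uniformly in $\Omega$. Then $\Pr(\xi\in c(F))\le8\kappa_0/|J|$.*

Call $i\in J$ *negative* if $w_i(z)<0$ for some vertex $z$.

• 1st case: at least half of $J$ is not negative.

Sum (6) over $z$. As $F$ is regular, $\sum_i\lambda_ic_i(v)$ is constant on $F$, where $\lambda_i=\sum_zw_i(z)$. If $i\in J$ is not negative, then $\lambda_i\ge w_i(b_i)=1$. Lemma 4.1(c) gives the bound $2\kappa_0/|J|$.

• 2nd case: more than half of $J$ is negative.

We build vertices $z_j$ and disjoint sets $J_j\subseteq J$. As long as some negative index $i_j$ lies outside $J_1\cup\dots\cup J_{j-1}$, choose $z_j$ with $w_{i_j}(z_j)<0$ and put

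$$J_j=\{i\in J\setminus(J_1\cup\dots\cup J_{j-1}):w_i(z_j)\ne0\}.$$

The process stops after $e\ge1$ steps, with $\sum_j|J_j|\ge|J|/2$. By (6), a word of $c(F)$ satisfies all the conditions

$$t_{z_j}+\sum_iw_i(z_j)\,\xi_i\in\Omega\qquad(1\le j\le e).$$

The $j^{th}$ condition involves only the fixed letters and those of $J_1\cup\dots\cup J_j$. Given the letters of $J_1\cup\dots\cup J_{j-1}$, its probability has two upper bounds. It is at most $2/3$, by (Ω1) applied to the letter $i_j$. It is also at most $3\kappa_0/|J_j|$, by Lemma 4.1(c).

Use the second bound for a largest $J_j$, which has size at least $|J|/(2e)$, and the first bound for all the others. The probability of all the conditions is at most

$$\left(\frac23\right)^{e-1}\frac{6e\kappa_0}{|J|}\le\frac{8\kappa_0}{|J|}.\qquad∎$$

The savings of Lemmas 4.3 and 4.4 must be obtained at the same time.

PROPOSITION 4.5 *There is a constant $\kappa_1$ such that every regular family satisfies $|F|\le\kappa_13^{j/3}/j$ for every integer $j\ge\max(1,k+\ell)$.*

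We may assume $k\ge1$. It suffices to prove

$$\theta=O\left(3^{-D/3}/k\right).\tag{7}$$

Indeed, since $k+\ell\le3k$, this gives the statement for $j=k+\ell$. Larger $j$ follow after changing the constant, because $3^{j/3}/j$ increases for $j\ge3$.

The set $c(F)$ satisfies an equation $E\xi=t$ of rank $D$. Take a maximal collection of disjoint subsets of $[k]$, each of size at most $24$, on each of which $E$ has rank at least $24$. Let $m$ be their number and let $J$ be the complement of their union.

• 1st case: $m\ge k/48$.

Lemma 4.1(b) gives $\theta\le(48\kappa_0/k)^{12}$. Combining this with Lemma 4.3,

$$\theta=\theta^{1/12}\,\theta^{11/12}\le\frac{48\kappa_0}{k}\left(\frac23\right)^{11D/12}.$$

This implies (7), since $(2/3)^{11/12}<3^{-1/3}$ is equivalent to $2^{11}<3^7$.

• 2nd case: $m<k/48$.

Here $|J|\ge k/2$, and by maximality $E$ has rank at most $23$ on $J$. Modulo the image of the letters of $J$, the equation involves only the other letters and has rank at least $D-23$. By Lemma 4.1(a), a proportion at most $(2/3)^{D-23}$ of the choices of these other letters satisfy it. Applying Lemma 4.4 to each such choice gives

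$$\theta\le\left(\frac23\right)^{D-23}\frac{16\kappa_0}{k},$$

which again implies (7). ∎

### 4.3 Functions of small support

A large family constrains every vertex of the digraph: up to a space of small dimension, each right-hand side of (6) depends on a bounded number of letters. This is in the spirit of the Friedgut–Kalai–Naor theorem [6], but our hypothesis concerns only a polynomially small part of the cube, and we argue directly.

LEMMA 4.6 *There are constants $\varepsilon>0$ and $\rho_0$ with the following property. If $\rho\ge\rho_0$ and $G$ has a $\rho$-large family, then for every $X\subseteq V$ there is $T\subseteq V$ with*

$$|T\cap X|\le|X|/30\qquad\text{and}\qquad\dim U_T\ge\varepsilon\rho.$$

Use the notation of (6) for the large family $F$, and put $a_z=(w_1(z),\dots,w_k(z))$. Fix the constant $m=\lceil6\kappa_0\rceil$.

A *system of height $h$* consists of vertices $z_1,\dots,z_h$ and disjoint sets $I_1,\dots,I_m\subseteq[k]$ of size $h$, such that the restrictions of $a_{z_1},\dots,a_{z_h}$ to each $I_l$ are linearly independent. Height $0$ is allowed.

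For such a system, the map $\xi\mapsto\left(\sum_iw_i(z_j)\xi_i\right)_{j\le h}$ has rank $2h$ on each $I_l$. By (6) it takes at most $3^h$ values on $c(F)$. Lemma 4.1(b) gives

$$\theta\le3^h(\kappa_0/m)^h\le2^{-h},$$

so $h=O(\log\rho)$ by Lemma 4.3.

Take a system of maximum height, and put $I=I_1\cup\dots\cup I_m$. Let $Z\subseteq\mathbb R^k$ be spanned by the $a_{z_j}$ and the vectors supported on $I$. Then $\dim Z\le(m+1)h=O(\log\rho)$.

We claim that every coset $a_z+Z$ contains a vector $g_z$ with fewer than $m$ nonzero entries. Suppose that this fails for $z$. For each $l$, subtract from $a_z$ the combination of the $a_{z_j}$ that agrees with it on $I_l$. The remainder vanishes on $I_l$ and has at least $m$ nonzero entries outside $I$. We can thus choose distinct $i_1,\dots,i_m\notin I$ such that the $l^{th}$ remainder is nonzero at $i_l$. Adding $z$ to the vertices and $i_l$ to each $I_l$ gives a system of height $h+1$, a contradiction.

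Now choose $J\subseteq[k]$ uniformly among the sets of size $\lfloor k/(30m)\rfloor$. Let $T$ be the set of vertices $z$ for which the support of $g_z$ meets $J$. Each vertex belongs to $T$ with probability at most $1/30$, so some choice of $J$ gives $|T\cap X|\le|X|/30$.

If $\beta\in\mathbb R^k$ is supported on $J$ and orthogonal to $Z$, then for $z\notin T$,

$$\sum_i\beta_iw_i(z)=\langle\beta,a_z\rangle=\langle\beta,g_z\rangle=0.$$

Therefore $\dim U_T\ge|J|-\dim Z\ge\rho/(90m)-O(\log\rho)$. We may take $\varepsilon=1/(100m)$. ∎

### 4.4 A bound that ignores the degrees

The next proof follows the scheme of Kotlov and Lovász [10], also used in [7]: delete a smallest set that lowers the rank, and examine the twins that appear. Lemma 4.6 replaces their sphere-packing estimate.

THEOREM 4.7 *There is a constant $\kappa_2$ such that every linked-clique digraph satisfies $\nu(G)\le\kappa_23^{r(G)/3}$.*

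Let $f(\rho)$ be the maximum of $\nu(G)$ over linked-clique digraphs with $r(G)\le\rho$. It is finite by Consequence 2.2 and Lemma 4.3. We prove by induction that

$$f(\rho)+2\le\kappa_23^{\rho/3}.$$

Choose $\kappa_2\ge3$ so that this holds for $1\le\rho<\max(\rho_0,4)$, and consider a larger $\rho$.

Let $r(G)\le\rho$. Keeping one vertex of each twin class preserves $\nu$ and does not increase $r$, so assume that $G$ has $n$ vertices and no twins. We may also assume $n>3^{\rho/3}$. By Consequence 2.2, some clique is then a $\rho$-large family.

Let $w$ be a nonzero function of $U$ whose support $T$ has minimum size $\tau$. Lemma 4.6 with $X=V$ gives $\tau\le n/30$. By minimality, $U_T=\mathbb Rw$. Put $Y=V\setminus T$ and $n'=\nu(G[Y])$.

Because of the loops, twins of $G[Y]$ lie in one clique. Each twin class of $G[Y]$ is therefore a family of $G$. It has $k\le1$ by Lemma 4.2, and hence at most three vertices. Let $F$ be a largest class and put $j=|F|$. Then $\ell(F)=j-1$, and Lemma 4.2 gives $r(G[Y])\le\rho-j$. It now suffices to show that

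$$n+2\le3^{j/3}(n'+2).\tag{8}$$

• 1st case: $j\le2$.

We have $29n/30\le|Y|\le jn'$. Since $30/29<3^{1/3}$ and $60/29<3^{2/3}$, inequality (8) holds.

• 2nd case: $j=3$.

Here $c(F)=\Omega$, so (6) and (Ω1) give $w_1(z)=1$ for all $z\in T$. Thus $U_T=\mathbb R\mathbf 1_T$.

Consider any class $F'$ with at least two vertices. For this family too, $k=1$ and $w_1=\mathbf 1_T$. Its letter $c_1$ takes at least two values, so (6) and (Ω2) force $t_z=0$ for all $z\in T$. For $v\in F'$, the pair $(M_{vz},M_{zv})$ is therefore independent of $z\in T$.

Let $P$ be the set of vertices that are alone in their class. We have shown that the rows $R_z$, $z\in T$, agree outside $T\cup P$, and so do the columns. Counting by classes,

$$n\le3n'+\tau-2|P|.$$

If $\tau\le2|P|$, then (8) follows. Otherwise $2|T\cup P|<3\tau$. Two distinct rows differ in at least $\tau$ positions, by minimality of $\tau$. On the other hand, the three pairwise Hamming distances of three rows indexed by $T$ sum to at most $2|T\cup P|$. So the vertices of $T$ have at most two distinct rows, and likewise at most two distinct columns. As $G$ has no twins, $\tau\le4$. Hence $n\le3n'+4$, which is (8). ∎

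### 4.5 The least dimension

THEOREM 4.8 *For linked-clique digraphs and $s\ge1$,*

$$N(s)=\Theta\left(\frac{3^{s/3}}{s}\right)\qquad\text{and}\qquad N_0(s)=\Theta\left(3^{s/3}\right).$$

The lower bounds follow from (4) and (3), since $N$ and $N_0$ are nondecreasing and at least $1$. The upper bound on $N_0$ follows from Theorem 4.7 and (2).

Let $s(G)\le s$ and put $\rho=s+1$, so that $r(G)\le\dim\widehat U\le\rho$. By Theorem 4.7 we may assume that $\rho$ is large. Choose one representative of each twin class, with all degrees still computed in $G$. Partition the representatives according to their clique, out-degree and in-degree. By Consequence 2.2 this gives at most $\rho^4$ families. Those that are not $\rho$-large contain at most $3^{\rho/3}/\rho$ vertices in total.

We first show that the large families use at most nine pairs of degrees. Let $F$ be one of them, with out-degree $a$. The differences of its columns span at most $k$ dimensions. Hence the differences of its rows span at least $\ell-k$ dimensions, and $\ell-k>\rho/4$ by Lemma 4.3. The submatrix formed by the rows of out-degree $a$ thus has rank greater than $\rho/4$.

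Consequently the functions $C_z\mathbf 1_{\{\delta^+=a\}}$ span a subspace of $\widehat U$ of dimension greater than $\rho/4$. For different values of $a$ these subspaces have disjoint supports, so at most three out-degrees occur. The same holds for in-degrees.

Fix one of these pairs of degrees, and let $X$ be the set of all representatives having these degrees. A large family exists, so Lemma 4.6 provides a set $T$ for $X$. Put

$$Y=V\setminus T,\qquad r'=r(G[Y]),\qquad j=\rho-r'.$$

Each twin class of $G[Y]$ that meets $X$ does so in a regular family of $G$. By Lemma 4.2, this family has $k+\ell\le j$, and $j\ge\dim U_T\ge\varepsilon\rho$. By Proposition 4.5 it has at most $\kappa_13^{j/3}/j$ vertices. By Theorem 4.7 there are at most $\kappa_23^{r'/3}$ classes. Therefore

$$\frac{29}{30}|X|\le|X\cap Y|\le\kappa_23^{r'/3}\cdot\kappa_1\frac{3^{j/3}}{j}\le\frac{\kappa_1\kappa_2}{\varepsilon}\cdot\frac{3^{\rho/3}}{\rho}.$$

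Summing over the at most nine pairs of degrees, and adding the small families, gives $\nu(G)=O(3^{\rho/3}/\rho)$. ∎

Consequence 4.9 *As $n\to\infty$, the minimum of $s(G)$ over linked-clique digraphs with $\nu(G)=n$ is*

$$3\log_3n+3\log_3\log n+O(1).$$

*This value is reached, up to the $O(1)$ term, by a digraph with $n$ vertices, no twins and two cliques. The minimum of $s_0(G)$ is $3\log_3n+O(1)$.*

The lower bounds are obtained by inverting Theorem 4.8. For the upper bound on $s$, let $a$ be least with $(3a)!/(a!)^3\ge n$, and put $m=3a$. Then $m=\log_3n+\log_3\log n+O(1)$.

Choose a set $X$ of $n-m$ balanced words containing the $m$ cyclic shifts of a word made of three constant runs. These shifts distinguish any two positions, so $H(X)$ has $n$ vertices and no twins. Proposition 3.1 gives $s\le3m-2$.

For $s_0$, take $m=\lceil\log_3n\rceil$. Let $X$ consist of $n-m$ words, including the $m$ words whose only nonzero letter is a single $(1,0)$. Again $H(X)$ has no twins, and $s_0\le3m+1$. ∎

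### 4.6 Links with a common direction

In $G_{p,q}$ itself, all the arcs between two given cliques have the same direction. In the perturbed digraphs of [4] and in $H(X)$, both directions occur. This freedom is needed to reach the base $3^{1/3}$.

PROPOSITION 4.10 *If, for any two cliques of a linked-clique digraph, all the arcs between them have the same direction, then $\nu\le(s+1)^2\,2^{s/2}$. For every $m\ge1$ there is such a digraph with two cliques, one of them a sink set, for which $\nu\ge2^m$ and $s\le2m+1$.*

For a family $F$, the differences of rows and the differences of columns are supported on disjoint sets of cliques. Hence $k\ge\ell$, and $2\ell\le k+\ell\le s$. Binary vectors of affine dimension $\ell$ are determined by $\ell$ of their coordinates, so $|F|\le2^{s/2}$. Consequence 2.2 bounds the number of cliques by $(s+1)^2$.

For the example, take the cliques $X=\{0,1\}^m$ and $B=\{b_{i,0},b_{i,1}:i\le m\}$, with an arc from each word $x$ to each $b_{i,x_i}$. The degrees are constant on each clique. The functions (1) lie in the span of $\mathbf 1_X$, $\mathbf 1_B$, the $m$ coordinate functions on $X$, and the $m$ functions $\mathbf 1_{\{b_{i,0}\}}-\mathbf 1_{\{b_{i,1}\}}$. Proposition 2.1 gives $s\le2m+1$. ∎

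In this subclass the least dimension for at least $n$ points is thus $2\log_2n+O(\log\log n)$, to be compared with $3\log_3n\approx1.893\log_2n$.

## NOTES

1. The lower bounds on the dimension concern exact isometric embeddings of linked-clique digraphs. They are not claimed for arbitrary digraphs, nor for projections onto a few principal axes.
2. The constants have not been optimised. We do not determine the exact value of $N(s)$, nor the second-order term in the subclass of Section 4.6.
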